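# The cosine measure relative to a best subspace

Claude

*Autonomous unpublished manuscript*

**Abstract.** A set $D$ that spans $\mathbb R^n$ need not span it positively, whereas $D\cup-D$ always does. This paper asks how much of the cosine measure of $D\cup-D$ is already present in $D$. For every spanning set, finite or infinite, and every $1\le k<n$, we find a subspace of codimension $k$ relative to which the cosine measure of $D$ is at least $c\sqrt{k/n}/\ln(en/k)$ times the cosine measure of $D\cup-D$. The factor $\sqrt{k/n}$ is optimal. The logarithm can be removed when $D$ is a basis, but not in general. Corresponding bounds are given for completing $D$ with $k$ additional directions. A version of Steinhagen's theorem for projections of convex bodies follows.

## 1 Introduction

Directional direct-search methods poll along a *positive spanning set* [6], and the *cosine measure* of that set determines what a failed poll reveals about the gradient [11]. Positive bases with large cosine measure are studied in [10, 13], where all directions may be chosen freely.

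Audet, Hare and Jarry-Bolduc [1] consider a prescribed set $D$ that spans without spanning positively. They describe two repairs: add a single vector, or add all of $-D$. Their gradient bounds involve the cosine measures of the repaired sets, which are not compared. The same paper defines the *cosine measure relative to a subspace*, $\operatorname{cm}_L(D)$, without requiring $D\subseteq L$. This suggests a third repair, which is to keep $D$ and give up some dimensions. For instance, the coordinate vectors have negative cosine measure in $\mathbb R^n$, but positive cosine measure relative to the hyperplane $\mathbf 1^\perp$.

The main goal of this paper is to determine what fraction of $\operatorname{cm}(D\cup-D)$ can always be recovered by giving up $k$ dimensions. We prove that some subspace $L$ of codimension $k$ satisfies
$$\operatorname{cm}_L(D)\ \ge\ c\,\frac{\sqrt{k/n}}{\ln(en/k)}\,\operatorname{cm}(D\cup-D),$$
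and that this is optimal up to the power of the logarithm. A secondary goal is to treat the addition of $k$ directions, which interpolates between the two repairs of [1].

The closest earlier results belong to convex geometry. By Steinhagen's theorem [19], a convex body of minimal width $1$ contains a ball of radius of order $1/\sqrt n$. This is essentially the case $k=1$. Betke and Henk [2] generalize that theorem to the *smallest* inradius among projections of a given dimension, whereas our question concerns the *largest*. Bodies are compared with their symmetrizations, in terms of volumes and covering numbers, in [12, 18, 20]. Paouris and Pathak [14] obtain optimal bounds on the radii of sections of nonsymmetric bodies after a change of variables adapted to the body. That freedom is not available here, since the cosine measure depends on the given inner product. To our knowledge, the dependence on $k$ above has not been obtained before.

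Section 2 contains notation and background. Section 3 treats $k=1$ and the case of a basis. Section 4 proves the main theorem and gives two applications. Section 5 shows that a logarithmic loss is necessary, and Section 6 summarizes the results.

## 2 Notation and Preliminaries

Throughout, $n\ge2$, the Euclidean norm is $\|\cdot\|$, and $B$ is the closed unit ball. The vector of all ones is $\mathbf 1$, and $G$ is a standard Gaussian vector. The letters $c,C$ denote positive absolute constants. The *Gaussian width* of a nonempty bounded set $T$ is $\gamma(T)=\mathbb E\sup_{x\in T}G^\top x$.

**Definition 1 (cosine measure relative to $L$ [1]).** For a nonempty set $D\subseteq\mathbb R^n$ of nonzero vectors and a nontrivial subspace $L$, let
$$\operatorname{cm}_L(D)=\min_{u\in L,\ \|u\|=1}\ \sup_{d\in D}\frac{u^\top d}{\|d\|}.$$
We write $\operatorname{cm}(D)$ when $L=\mathbb R^n$.

We assume that $D$ spans $\mathbb R^n$, as otherwise one may work in $\operatorname{span}(D)$. Define
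$$\kappa=\operatorname{cm}(D\cup-D)\in(0,1],\qquad h(x)=\sup_{d\in D}\frac{x^\top d}{\|d\|},\qquad K=\{x:h(x)\le\kappa\}.$$
The function $h$ is sublinear, and
$$h(x)\le\|x\|,\qquad \kappa\|x\|\le\max\{h(x),h(-x)\}.\tag{1}$$
Hence $K$ is closed and convex, $\kappa B\subseteq K$, and $K\cap-K\subseteq B$. The set $K$ itself may be unbounded. Its long vectors point in the directions that $D$ covers poorly.

**Lemma 2.** *Let $R>0$, let $L$ be a nontrivial subspace, and let $W$ be a finite set of unit vectors.*

*(i) If $K\cap L$ contains no vector of norm $R$, then $\operatorname{cm}_L(D)\ge\kappa/R$.*

*(ii) If no $x\in K$ of norm $R$ satisfies $w^\top x\le\kappa$ for all $w\in W$, then $\operatorname{cm}(D\cup W)\ge\kappa/R$.*

*(iii) If $L\subseteq W^\perp$, then $\operatorname{cm}(D\cup W)\le\max\{\operatorname{cm}_L(D),0\}$.*

*Proof.* For (i) and (ii), apply the hypothesis to $Ru$, where $u$ is a unit vector. For (iii), test with a unit vector attaining $\operatorname{cm}_L(D)$. ∎

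We use two known Gaussian inequalities. The first is the dual form of Talagrand's transportation inequality [5]. The second combines Gordon's theorem [9] with Gaussian concentration.

**Lemma 3.** *(i) If $f:\mathbb R^n\to\mathbb R$ is Lipschitz, then*
$$\mathbb E\exp\Big(\inf_{z}\big\{f(z)+\tfrac12\|G-z\|^2\big\}\Big)\le\exp\big(\mathbb Ef(G)\big).$$

*(ii) Let $T\subseteq\mathbb R^n$ be a nonempty compact set of vectors of norm $R$, and let $A\in\mathbb R^{j\times n}$ have independent standard Gaussian entries. For $s>0$, with probability at least $1-e^{-s^2/2}$,*
$$\min_{x\in T}\|Ax\|\ge R\sqrt{j/2}-\gamma(T)-sR.$$

## 3 One direction, and the case of a basis

We begin by showing that a few long vectors of $K$ cannot nearly cancel. The use of signed sums comes from the proofs of Steinhagen's theorem (see [2]).

**Lemma 4.** *Let $x_1,\dots,x_m\in K$, and let $\lambda\in\mathbb R^m$ be nonnegative with $\mathbf 1^\top\lambda=1$. Suppose that $y=-\sum_i\lambda_ix_i$ satisfies $h(y)\le\theta\kappa$, where $\theta\ge0$. Then*
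$$\Big(\sum_i\lambda_i^2\|x_i\|^2\Big)^{1/2}\le1+\theta+\|\lambda\|.$$

*Proof.* Let $\varepsilon_i$ be independent uniform signs and $v=\sum_i\varepsilon_i\lambda_ix_i$. Since $\pm v=y+\sum_i(1\pm\varepsilon_i)\lambda_ix_i$, sublinearity gives $h(\pm v)\le\kappa(\theta+1\pm\sum_i\varepsilon_i\lambda_i)$. By (1),
$$\|v\|\le1+\theta+\Big|\sum_i\varepsilon_i\lambda_i\Big|.$$
Take $L^2$ norms over the signs. ∎

**Proposition 5.** *There exist a subspace $L$ of codimension $1$ and a unit vector $w$ such that*
$$\operatorname{cm}_L(D)\ge\frac{\kappa}{1+\sqrt{n+1}}\qquad\text{and}\qquad\operatorname{cm}(D\cup\{w\})\ge\frac{\kappa}{1+2\sqrt{n+1}}.$$

*Proof.* Let $\theta\in\{0,1\}$, let $R>1+(1+\theta)\sqrt{n+1}$, and put $T=\{x\in K:\|x\|=R\}$. Suppose that $\operatorname{conv}T$ meets $\theta\kappa B$. Carathéodory's theorem and Lemma 4 then give $R\|\lambda\|\le1+\theta+\|\lambda\|$ with $m\le n+1$. This is impossible, as $\|\lambda\|\ge1/\sqrt{n+1}$.

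By strict separation, some unit vector $w$ satisfies $w^\top x>\theta\kappa$ for all $x\in T$. Apply Lemma 2(i) to $L=w^\perp$ if $\theta=0$, and Lemma 2(ii) if $\theta=1$. Both cosine measures are continuous in $w$, so the result follows by letting $R$ decrease and using compactness. ∎

The single vector added in [1] is the negative sum of a basis. It can be worse than the best choice by a factor of order $\sqrt n$.

**Example 6.** Let $0<\epsilon\le1/\sqrt n$. Let $D$ consist of $d_2=(\cos\epsilon)e_1+(\sin\epsilon)e_2$ and $d_i=e_i$ for $i\ne2$. If $|d_i^\top x|\le1$ for all $i$, then $\|x\|^2\le n-1+4/\sin^2\epsilon\le9/\sin^2\epsilon$. Hence $\kappa\ge(\sin\epsilon)/3$.

Now define $x$ by $d_2^\top x=1-n$ and $d_i^\top x=1$ for $i\ne2$. This vector is orthogonal to $w=-\sum_id_i$, and $\|x\|\ge(n-1)/\sin\epsilon$. Therefore $\operatorname{cm}(D\cup\{w\})\le3\kappa/(n-1)$.

For a basis, the remedy is to weight the sum. Splitting the weighted sum into blocks then handles every $k$. Block structures with mutually orthogonal blocks are studied in [10].

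**Theorem 7.** *Let $D$ be a basis of $\mathbb R^n$ and $1\le k\le n$. There is a set $W$ of $k$ unit vectors such that $D\cup W$ is a positive basis and*
$$\operatorname{cm}(D\cup W)\ge\frac\kappa6\sqrt{\frac kn}.$$
*If $k<n$, then $L=W^\perp$ has codimension $k$, and $\operatorname{cm}_L(D)$ satisfies the same bound.*

*Proof.* Normalize the vectors $d_i$ and view $D$ as a matrix. By (1), the map $U=\kappa(D^\top)^{-1}$ satisfies $\|Uy\|\le\|y\|_\infty$. For any such map, the little Grothendieck theorem [16, Section 5] provides $s_i\ge0$ with $\sum_is_i^2=1$ and
$$\|Uy\|^2\le\frac\pi2\sum_is_i^2y_i^2\qquad\text{for all }y.$$
As $U$ is injective, all $s_i$ are positive.

Distribute the indices among groups $I_1,\dots,I_k$ one at a time, always choosing a group whose current weight $S_j=\sum_{i\in I_j}s_i$ is smallest. No group remains empty. If $i(j)$ is the last index placed in $I_j$, then $S_j\le\sqrt n/k+s_{i(j)}$, since $\sum_is_i\le\sqrt n$. Hence
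$$\Big(\sum_jS_j^2\Big)^{1/2}\le\sqrt{n/k}+1\le2\sqrt{n/k}.$$

Let $v_j=-\sum_{i\in I_j}s_id_i$ and $W=\{v_j/\|v_j\|:1\le j\le k\}$. Then $W$ is linearly independent. The set $D\cup W$ is a union of minimal positive bases of $k$ subspaces whose direct sum is $\mathbb R^n$, so it is a positive basis.

Suppose that $x\in K$ and $w^\top x\le\kappa$ for all $w\in W$. Put $y=D^\top x/\kappa$ and $z=\mathbf 1-y\ge0$. Since $\|v_j\|\le S_j$, we have $\sum_{i\in I_j}s_iz_i\le2S_j$, and so $\sum_{i\in I_j}s_i^2z_i^2\le4S_j^2$. Using $x=Uy$ and $y_i^2\le1+z_i^2$, we obtain
$$\|x\|^2\le\frac\pi2\Big(1+\frac{16n}k\Big)<\frac{36n}k.$$
The conclusions follow from Lemma 2(ii) and (iii). ∎

The next proposition shows that Theorem 7 has the optimal order for $k\le n/2$. It also shows that the first bound in Proposition 5 is asymptotically exact.

**Proposition 8.** *Let $D=\{e_1,\dots,e_n\}$ and $1\le k<n$. For every subspace $L$ of codimension $k$ and every set $W$ of at most $k$ unit vectors, both $\operatorname{cm}_L(D)$ and $\operatorname{cm}(D\cup W)$ are at most $\kappa\sqrt{k/(n-k)}$.*

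*Proof.* Here $\kappa=1/\sqrt n$. By Lemma 2(iii), it suffices to treat $L$, and we may assume $\operatorname{cm}_L(D)>0$. Then $\{z\ge0:\mathbf 1-z\in L\}$ is a bounded polyhedron containing $\mathbf 1$. It has a vertex $z$ with $S=\mathbf 1^\top z\ge n$. A vertex has at most $k$ nonzero entries, so $x=\mathbf 1-z\in L$ satisfies
$$\|x\|^2\ge n-2S+S^2/k\ge n(n-k)/k.$$
Since $h(x)\le1$, the result follows. ∎

## 4 Arbitrary sets of directions

An arbitrary set has no coordinates to group, and we use random subspaces instead. By Lemma 3(ii), this requires a bound on the Gaussian width of the long vectors of $K$. We obtain one by projecting Gaussian vectors onto $K$ and applying Lemma 4. The difficulty is that the negative of the sample mean must belong to $K$, even when the sample size is far smaller than $n$.

### 4.1 Balancing a Gaussian sample

The following lemma balances a sample by a common translation. The total cost is of order $n$, whatever the sample size.

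**Lemma 9.** *Let $q:\mathbb R^n\to\mathbb R$ be convex with $1$-Lipschitz gradient. Suppose that $\mathbb E\nabla q(G)=0$ and that $q(y)\ge\alpha\|y\|-\beta$ for some $\alpha,\beta>0$ and all $y$. Let $G_1,\dots,G_m$ be independent copies of $G$.*

*There is a random variable $M\ge0$ with $\mathbb EM\le2n\ln2$ such that, for every realization of the sample, some $b^*\in\mathbb R^n$ satisfies*
$$\frac1m\sum_{i=1}^m\nabla q(G_i+b^*)=-\mathbb E_G\nabla q(G+b^*),\tag{2}$$
$$\sum_{i=1}^m\|\nabla q(G_i+b^*)-\nabla q(G_i)\|^2\le2M.\tag{3}$$
*In (2), the expectation is over $G$ alone, with $b^*$ fixed.*

*Proof.* Define
$$S(b)=\sum_{i=1}^m\big(q(G_i+b)-q(G_i)\big),\qquad\psi(b)=\mathbb ES(b),\qquad F=S+\psi.$$
These functions are convex and differentiable, vanish at $0$, and grow at least linearly. Let $b^*$ minimize $F$ and put $M=-F(b^*)\ge0$. Since $\nabla\psi(0)=0$, we have $\psi\ge0$. Thus $M\le\sum_i(q(G_i)+\beta)$, and $M$ is integrable.

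Equation (2) is the condition $\nabla F(b^*)=0$. A convex function with $1$-Lipschitz gradient satisfies
$$q(y)\ge q(z)+\nabla q(z)^\top(y-z)+\tfrac12\|\nabla q(y)-\nabla q(z)\|^2.$$
Sum this over $(y,z)=(G_i,G_i+b^*)$, and add $\psi(0)\ge\psi(b^*)-\nabla\psi(b^*)^\top b^*$. The linear terms cancel by (2), which proves (3).

It remains to bound $\mathbb EM$. Fix $b$. For all $y$ and $z$,
$$q(y)\le q(z)+\nabla q(z)^\top(y-z)+\tfrac12\|y-z\|^2,\qquad q(y+b)\ge q(z)+\nabla q(z)^\top(y+b-z).$$
Subtracting gives
$$q(y)-q(y+b)\le\inf_z\big\{-\nabla q(z)^\top b+\tfrac12\|y-z\|^2\big\}.$$
The function $z\mapsto-\nabla q(z)^\top b$ is Lipschitz and has Gaussian mean zero. By Lemma 3(i) and independence,
$$\mathbb Ee^{-S(b)}\le1\qquad\text{for every }b.\tag{4}$$

Let $Z=\int e^{-\psi(b)}\,db$, and let $\mu$ be the probability measure with density $e^{-\psi}/Z$. By Jensen's inequality and (4),
$$\mathbb E\ln\int e^{-F(b)}\,db\le\ln Z.\tag{5}$$
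On the other hand, a change of variables and the convexity of $F$ give
$$\int e^{-F(b)}\,db=2^{-n}\int e^{-F((b^*+b)/2)}\,db\ \ge\ 2^{-n}e^{M/2}\int e^{-F(b)/2}\,db=2^{-n}e^{M/2}Z\int e^{(\psi-S)/2}\,d\mu.$$
Applying Jensen's inequality to $\mu$, we find
$$\ln\int e^{-F(b)}\,db\ge-n\ln2+\frac M2+\ln Z+\frac12\int(\psi-S)\,d\mu.$$
The last term has expectation zero. Fubini's theorem applies because $q$ grows at most quadratically and $\mu$ has exponential tails. Comparison with (5) gives $\mathbb EM\le2n\ln2$. ∎

In learning theory, inequalities of the form (4) are known as the *central condition* [7]. Contracting a domain of integration toward an optimizer is a device used by Blum and Kalai [3].

### 4.2 Relating $\operatorname{cm}_L(D)$ and $\operatorname{cm}(D\cup-D)$

We next show that a single additional direction makes the Gaussian width small. Expressing Gaussian widths through metric projections is an idea developed in [15]. Here the projections are recentred at every scale, so that Lemma 9 applies.

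**Proposition 10.** *For every $R\ge1$, there is a unit vector $w$ such that*
$$T=\{x\in K:\|x\|=R,\ w^\top x\le\kappa\}$$
*is empty or satisfies $\gamma(T)\le73\sqrt n\,\ln(eR)$.*

*Proof.* For $t>0$, define
$$p_t(y)=\max_{x\in K}\Big\{y^\top x-\frac t2\|x\|^2\Big\},\qquad\varphi(t)=\min_{a\in\mathbb R^n}\mathbb E\,p_t(G+a).$$
The function $p_t$ is convex, and its gradient is the unique maximizer $\operatorname{Proj}_K(y/t)$. Since $\kappa B\subseteq K$,
$$\kappa\|y\|-\frac{t\kappa^2}2\le p_t(y)\le\frac{\|y\|^2}{2t}.\tag{6}$$
In particular, the minimum defining $\varphi(t)$ is attained.

Let $m$ be a positive integer, let $t=\sqrt n/m$, and let $a$ attain $\varphi(t)$. Put $X(y)=\operatorname{Proj}_K((y+a)/t)$. Optimality of $a$ gives $\mathbb EX(G)=0$. Thus Lemma 9 applies to $q(y)=t\,p_t(y+a)$, whose gradient is $tX(y)$.

The vectors $x_i=X(G_i+b^*)$ belong to $K$. By (2), so does
$$-\frac1m\sum_ix_i=\mathbb E_GX(G+b^*).$$
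Lemma 4, with $\theta=1$ and $\lambda_i=1/m$, gives $(\sum_i\|x_i\|^2)^{1/2}\le3m$. By (3),
$$\Big(\sum_i\|X(G_i)\|^2\Big)^{1/2}\le3m+\frac{\sqrt{2M}}t.$$
The right-hand side has $L^2$ norm at most $(3+2\sqrt{\ln2})m\le5m$. Therefore
$$\mathbb E\|X(G)\|^2\le25m.$$

Since $X(G)\in K$ has mean zero, every $a'\in\mathbb R^n$ satisfies
$$\mathbb E\,p_{2t}(G+a')\ge\mathbb E\big[(G+a')^\top X(G)-t\|X(G)\|^2\big]=\varphi(t)-\frac t2\,\mathbb E\|X(G)\|^2.$$
Hence $\varphi(t)\le\varphi(2t)+\frac{25}2\sqrt n$. By (6), $\varphi(\sqrt n)\le\sqrt n/2$. Taking $m=2,4,\dots,2^\ell$, we obtain
$$\varphi(2^{-\ell}\sqrt n)\le\tfrac12(1+25\ell)\sqrt n\qquad(\ell=0,1,2,\dots).\tag{7}$$

Now let $\ell=\lceil2\log_2R\rceil$ and $t=2^{-\ell}\sqrt n$, so that $t\kappa^2\le tR^2\le\sqrt n$. Let $a$ attain $\varphi(t)$. Choose $w=-a/\|a\|$, or any unit vector if $a=0$. From (6) and $\mathbb E\|G+a\|\ge\|a\|$, we get $\kappa\|a\|\le\varphi(t)+\sqrt n/2$. For $x\in T$,
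$$G^\top x=(G+a)^\top x+\|a\|\,w^\top x\le p_t(G+a)+\frac{\sqrt n}2+\kappa\|a\|.$$
Using (7), we conclude that
$$\gamma(T)\le2\varphi(t)+\sqrt n\le(2+25\ell)\sqrt n\le73\sqrt n\,\ln(eR).\qquad∎$$

We can now prove the main result. The constants have not been optimized.

**Theorem 11.** *Let $D$ be a (possibly infinite) set of nonzero vectors spanning $\mathbb R^n$, and let $\kappa=\operatorname{cm}(D\cup-D)$. Let $1\le k<n$ and put*
$$R_k=8000\sqrt{\frac nk}\,\ln\frac{en}k.$$

*(i) There is a subspace $L$ of codimension $k$ with $\operatorname{cm}_L(D)\ge\kappa/R_k$.*

*(ii) There is a set $W$ of at most $k$ unit vectors with*
$$\operatorname{cm}(D\cup W)\ge\min\Big\{\frac\kappa{R_k},\ \frac1{40\sqrt n}\Big\}.$$

*Proof.* For $k\le2$, use Proposition 5, noting that $\operatorname{cm}_L(D)$ cannot decrease when $L$ shrinks. Suppose that $k\ge3$, and put $j=\lfloor(k-1)/2\rfloor\ge k/4$.

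We have $\ln(eR_k)\le10+\frac32\ln(n/k)\le10\ln(en/k)$, and $R/\ln(eR)$ is increasing for $R\ge1$. Hence every $R\ge R_k$ satisfies $R/\ln(eR)\ge800\sqrt{n/k}$, and so
$$73\sqrt n\,\ln(eR)\le R\sqrt j/5.$$

Fix such an $R$, and take $w$ and $T$ from Proposition 10. Let $A\in\mathbb R^{j\times n}$ be a standard Gaussian matrix. By Lemma 3(ii) with $s=\sqrt j/4$, the event
$$\|Ax\|>R\sqrt j/4\qquad\text{for all }x\in T\tag{8}$$
has probability at least $1-e^{-j/32}>0.03$. By Markov's inequality, the Frobenius norm satisfies $\|A\|_F\le10\sqrt{jn}$ with probability at least $0.99$. Fix a matrix $A$ with both properties and with nonzero rows.

(i) Take $R=R_k$. Let $L$ be a subspace of codimension $k$ contained in $w^\perp\cap\ker A$. A vector of norm $R$ in $K\cap L$ would lie in $T$ and violate (8). Apply Lemma 2(i).

(ii) Take $R=\max\{R_k,40\kappa\sqrt n\}$. Let $W$ consist of $w$, the normalized rows of $A$, and the negatives of these rows. Then $|W|\le2j+1\le k$. If $x\in K$ has norm $R$ and $v^\top x\le\kappa$ for all $v\in W$, then $x\in T$ and
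$$\|Ax\|\le\kappa\|A\|_F\le10\kappa\sqrt{jn}\le R\sqrt j/4.$$
This contradicts (8). Apply Lemma 2(ii). ∎

The second term in (ii) has the order of the cosine measure of $\{\pm e_1,\dots,\pm e_n\}$. It can be omitted whenever $\kappa\le200/\sqrt k$.

### 4.3 Consequences for failed polls and for convex bodies

The first consequence quantifies the value of $k$ further evaluations after a failed poll.

**Corollary 12.** *Let $D$ and $W$ be as in Theorem 11(ii), with $\Delta=\sup_{d\in D}\|d\|<\infty$. Let $\nabla f$ be Lipschitz with constant $L_{\nabla f}$ on an open set containing $x^0+\Delta B$. Suppose that $f(x^0)\le f(x^0+d)$ for all $d\in D$. Then $f(x^0+\Delta w)<f(x^0)$ for some $w\in W$, or*
$$\|\nabla f(x^0)\|\le\tfrac12L_{\nabla f}\,\Delta\,\max\{R_k/\kappa,\ 40\sqrt n\}.$$

*Proof.* If the first alternative fails, Taylor's theorem gives $-\nabla f(x^0)^\top d/\|d\|\le L_{\nabla f}\Delta/2$ for all $d\in D\cup\Delta W$. The supremum of the left-hand side is at least $\operatorname{cm}(D\cup W)\|\nabla f(x^0)\|$. ∎

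Polling all of $-D$ does not improve the order in $\Delta$. The second-order bound stated for symmetric sets in [1, Section 4.3] fails for $f(x)=x^2+x$, $x^0=0$ and $D=\{1,-1\}$, where it would give $f'(0)=0$.

The second consequence is a version of Steinhagen's theorem for projections, in which the centre of the ball may be prescribed.

**Corollary 13.** *Let $Q\subseteq\mathbb R^n$ be a convex body of minimal width $\omega$, let $z\in Q$, and let $1\le k<n$. There is a subspace $L$ of codimension $k$ such that $\operatorname{Proj}_LQ$ contains the ball in $L$ with centre $\operatorname{Proj}_Lz$ and radius $\omega/(2R_k)$.*

*Proof.* Translate and scale so that $z=0$ and $Q\subseteq B$. The support function $h$ of $Q$ is sublinear and satisfies (1) with $\kappa=\omega/2$. The proof of Theorem 11(i) uses no other property of $h$. It provides $L$ with $h(u)\ge\kappa/R_k$ for all unit vectors $u\in L$. The restriction of $h$ to $L$ is the support function of $\operatorname{Proj}_LQ$. ∎

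## 5 A logarithmic loss is necessary

Theorem 7 might suggest that the logarithm in Theorem 11 can always be removed. We now construct sets for which giving up about $\ln n/\ln\ln n$ dimensions is hardly better than giving up one. The construction uses three standard facts.

**Lemma 14.** *(i) [4] Suppose that a semialgebraic family of sets has at most $\Pi$ distinct traces on any $2N$ points, where $N\ge24$. The probability that $N$ independent samples from a probability measure miss some member of measure greater than $1/3$ is at most $2\Pi\,2^{-N/6}$.*

*(ii) Any $p\ge\nu$ affine functions on $\mathbb R^\nu$ realize at most $\sum_{i\le\nu}2^i\binom pi\le(2ep/\nu)^\nu$ sign vectors in $\{-,0,+\}^p$.*

*(iii) [21, Theorem 9.1.1], [17] Let $\Gamma\in\mathbb R^{\nu\times N}$ be a standard Gaussian matrix, let $1\le s\le N$, and let $V=\{v:\|v\|_1\le1,\ \|v\|\le s^{-1/2}\}$. Then*
$$\mathbb E\sup_{v\in V}\big|\|\Gamma v\|-\sqrt\nu\|v\|\big|\le C\sqrt{\ln(eN/s)}.$$

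The kernel estimate in the next proof is that of Garnaev and Gluskin [8].

**Lemma 15.** *Let $\nu$ exceed a sufficiently large absolute constant, and let $k\ge1$ satisfy $(4k)^k\le\nu$. There is a polytope $P\subseteq\mathbb R^\nu$ such that*

*(a) $\frac14B\subseteq P$;*

*(b) $P\cap-P\subseteq rB$, where $1\le r\le C\sqrt{\ln(2k)}$;*

*(c) every subspace of codimension $k$ contains a vector $x\in6P$ with $\|x\|\ge\sqrt\nu-1$.*

*Proof.* Let $N=\nu\lceil C_1k\ln(2k)\rceil$, with $C_1$ a large absolute constant. Let $g_1,\dots,g_N$ be the columns of a standard Gaussian matrix $\Gamma\in\mathbb R^{\nu\times N}$, and let $P$ be their convex hull. We describe three events, each of probability at least $3/4$.

Cut the cube $[-2\sqrt k,2\sqrt k]^k$ into $(4k)^k$ open cubical cells of diameter $1$. The cells form disjoint pairs under $y\mapsto-y$. By Markov's inequality, their total Gaussian measure is at least $3/4$. Consider the family consisting of

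- the sets $\{g:Ag\in U\}$, where $A\in\mathbb R^{k\times\nu}$ and $U$ is a union of cells;
- the half-spaces $\{g:a^\top g>1/4\}$, where $a\in\mathbb R^\nu$.

There are at most $2^\nu$ choices of $U$. For $2N$ given points, the cells containing their images under $A$ are determined by the signs of $2N(4k+1)\le10kN$ affine functions of each row of $A$. By Lemma 14(ii), the number of traces is at most
$$2^\nu(20ekN/\nu)^{k\nu}+(4eN/\nu)^\nu\le(80ekN/\nu)^{k\nu}.$$
For $C_1$ large, this is at most $2^{N/6}/8$. The first event is that every member of the family with Gaussian measure greater than $1/3$ contains some $g_i$. It has probability at least $3/4$ by Lemma 14(i).

The second event is that $\|g_i+g_j\|\ge\sqrt\nu$ for all $i\ne j$. By the chi-square tail bound, it fails with probability at most $N^2e^{-\nu/16}$. This is at most $1/4$ for large $\nu$.

For the third event, put $s=c_1\nu/\ln(eN/\nu)$, where $c_1\in(0,1)$ is a small absolute constant. For large $\nu$, we have $1\le s\le N$. Moreover,
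$$\ln(eN/s)\le\big(2+\ln(1/c_1)\big)\ln(eN/\nu)=c_1\big(2+\ln(1/c_1)\big)\,\nu/s.$$
For $c_1$ small, Lemma 14(iii) and Markov's inequality show that, with probability at least $3/4$,
$$\big|\|\Gamma v\|-\sqrt\nu\|v\|\big|\le\tfrac12\sqrt{\nu/s}\qquad\text{for all }v\in V.\tag{9}$$
Fix a realization in which all three events occur.

(a) For each unit vector $a$, the half-space $\{g:a^\top g>1/4\}$ has Gaussian measure greater than $1/3$. It therefore meets $P$, which proves (a).

(b) By (9), no vector of $V$ of norm $s^{-1/2}$ lies in $\ker\Gamma$. By scaling, every $v\in\ker\Gamma$ with $\|v\|_1\le1$ belongs to $V$. Let $x\in P\cap-P$, and write $x=\Gamma\lambda=-\Gamma\lambda'$ with probability vectors $\lambda,\lambda'$. Then $(\lambda+\lambda')/2\in V$. As both vectors are nonnegative, $\lambda/2\in V$. By (9), $\|x\|\le3\sqrt{\nu/s}$. Take $r=3\sqrt{\nu/s}$.

(c) Write the subspace as $\ker A$, where $A\in\mathbb R^{k\times\nu}$ has orthonormal rows. Suppose that each pair of opposite cells includes a cell containing no $Ag_i$. Let $U$ be the union of one such cell from each pair. Then $\{g:Ag\in U\}$ has Gaussian measure at least $3/8$ and contains no $g_i$, a contradiction.

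Hence two opposite cells are occupied, and $\|A(g_i+g_j)\|\le1$ for some $i\ne j$. The vector $y=-A^\top A(g_i+g_j)$ has norm at most $1$, so $y\in4P$ by (a). Then $x=g_i+g_j+y$ lies in $6P\cap\ker A$, and $\|x\|\ge\sqrt\nu-1$. ∎

**Theorem 16.** *Let $k\ge1$ and $(4k)^k\le n-1$. There is a finite spanning set $D\subseteq\mathbb R^n$ such that every subspace $L$ of codimension $k$ satisfies*
$$\operatorname{cm}_L(D)\le C\sqrt{\frac{\ln(2k)}n}\ \operatorname{cm}(D\cup-D).$$
*The same bound holds for $\operatorname{cm}(D\cup W)$ whenever $|W|\le k$.*

*Proof.* For bounded $n$, take the coordinate basis and enlarge $C$. Otherwise, apply Lemma 15 with $\nu=n-1$. Write $P=\{x:y^\top x\le1\text{ for all }y\in Y\}$ with $Y$ finite. By (a), $\|y\|\le4$ for all $y\in Y$. Define the set of unit vectors
$$D=\Big\{\Big(\frac y8,\ \pm\sqrt{1-\|y\|^2/64}\Big):y\in Y\Big\}\subseteq\mathbb R^\nu\times\mathbb R.$$
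By (b), $\max_{y\in Y}|y^\top u|\ge\|u\|/r$ for all $u\in\mathbb R^\nu$. For a unit vector $(u,\tau)$, it follows that
$$\max_{d\in D}|d^\top(u,\tau)|\ge\frac{\|u\|}{8r}+\frac{|\tau|}2\ge\frac1{8r}.$$
Thus $D$ spans $\mathbb R^n$ and $\kappa\ge1/(8r)$.

The subspace $\{x:(x,0)\in L\}$ has codimension at most $k$ in $\mathbb R^\nu$. By (c), it contains some $x\in6P$ with $\|x\|\ge\sqrt\nu-1$. Since $d^\top(x,0)\le3/4$ for all $d\in D$,
$$\operatorname{cm}_L(D)\le\frac{3/4}{\sqrt\nu-1}\le\frac{6r}{\sqrt\nu-1}\,\kappa.$$
This proves the first claim. The second follows from Lemma 2(iii). ∎

For large $n$, the value $k=\lfloor\ln n/(2\ln\ln n)\rfloor$ is admissible. The bound then becomes
$$\operatorname{cm}_L(D)\le C\kappa\sqrt{\frac kn}\ \frac{\ln\ln n}{\sqrt{\ln n}}.$$
Consequently, $\ln(en/k)$ cannot be replaced in Theorem 11(i) by $(\ln(en/k))^\alpha$ for any $\alpha<1/2$, whatever the constant.

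## 6 Conclusion

This paper compares a spanning set with its symmetrization by means of the cosine measure relative to a subspace. Theorem 11 shows that giving up $k$ dimensions always recovers a fraction $c\sqrt{k/n}/\ln(en/k)$ of $\operatorname{cm}(D\cup-D)$, regardless of the cardinality of $D$. In particular, a constant fraction is recovered on a subspace of half the dimension. Adding $k$ directions recovers the same fraction, up to a cosine measure of order $1/\sqrt n$.

Proposition 8 shows that the factor $\sqrt{k/n}$ cannot be improved. With Proposition 5, it identifies the worst-case fraction for hyperplanes as $(1+o(1))/\sqrt n$. With Theorem 7, it gives the exact order $\sqrt{k/n}$ for bases when $k\le n/2$.

For general sets, Theorems 11 and 16 place the best exponent of the logarithm between $1/2$ and $1$. Its exact value is not determined here, nor is the best completion bound when $\kappa/R_k$ exceeds the order $1/\sqrt n$.
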